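# Smooth Schrödinger Factors with Input and Noise Channel Mismatch: Solvability of the Single-Input Control-affine Schrödinger Bridge on the Two-Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noise and input act through different channels, the optimality conditions of the control-affine Schrödinger bridge form a nonlinear system for the two Schrödinger factors. Bondar, Eldesoukey, Chen and Halder proposed a Sinkhorn recursion with memory for this system, assumed that it has a fixed point, and tested it on a planar model with one input and two noises. We determine when a smooth fixed point exists for such models in the periodic setting. Consider a diffusion on the two-torus with identity noise, one input acting along a coordinate axis, and any smooth drift satisfying a mild controllability condition. For smooth positive endpoint densities, we prove that the Schrödinger system has a solution that is smooth up to the terminal time if and only if the target is reachable with finite energy. The factors are unique up to scaling, and no smallness assumption is needed. The result can fail when the input direction rotates with the state. In an explicit example, there are targets reachable by smooth feedback for which the optimal feedback is unbounded and the terminal potential blows up with exponent $(3-\sqrt5)/2$.

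## I. Introduction

This work asks whether the optimality system of the control-affine Schrödinger bridge problem (CASBP) has a solution when part of the noise is not directly actuated. We study

$$
\begin{aligned}
&\inf_u\ \mathbb E\int_0^1\Big(q(t,\mathbf x_t)+\tfrac12u_t^2\Big)dt\\
&\text{subject to}\quad d\mathbf x_t=(\mathbf f(t,\mathbf x_t)+\mathbf g\,u_t)\,dt+d\mathbf w_t,\qquad \mathbf x_0\sim\rho_0,\quad \mathbf x_1\sim\rho_1 .
\end{aligned}\tag{1}
$$

The state is $\mathbf x=(y,v)\in\mathbb T^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized Lebesgue measure. The input is scalar and $\mathbf w$ is a two-dimensional Wiener process. A control is *admissible* if it is progressively measurable with $\mathbb E\int u_t^2dt<\infty$, the dynamics being understood in the weak sense. The problem is *feasible* if some admissible control meets both endpoint constraints.

Except in Sec. V, we assume the following.

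- **A1 (Smooth data).** The drift $\mathbf f=(a,F)^\top$ and the cost $q$ are $C^\infty$ on $[0,1]\times\mathbb T^2$. The densities $\rho_0,\rho_1$ are $C^\infty$ and positive.
- **A2 (Constant input direction).** $\mathbf g=(0,1)^\top$.
- **A3 (Controllability).** For every $(t,y)$, the function $a(t,y,\cdot)$ attains its minimum $a_-(t,y)$ and its maximum $a_+(t,y)$ only on a null set.

For example, A3 holds if each $a(t,y,\cdot)$ is real-analytic and nonconstant. The choice $a=\sin v$ describes the lateral motion of a constant-speed vehicle steered through its heading.

#### Channel mismatch

Here $\mathbf{gg}^\top$ has rank one while the diffusion tensor is the identity. The input can counteract the noise in $y$ only through the drift $a$. These are the channels of the spring-mass-damper example in [1], whose drift on its computational box $[-1,1]^2$ has periodic extensions satisfying A1 and A3. Our results concern the periodic problem, not the problem on $\mathbb R^2$ or on a box.

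#### Related works

For matched channels, solvability of the Schrödinger system is due to Fortet, Beurling and Jamison [3]–[5]. The system remains linear for underactuated models whose noise enters along the inputs, as in [6]. Teter and Halder [2] derived the nonlinear system that arises under mismatch. Bondar, Eldesoukey, Chen and Halder [1] developed a recursion for it and studied its stability near an assumed fixed point.

For linear dynamics and Gaussian endpoints, mismatch is treated in [7], [8]. Local controllability of the Fokker–Planck equation with fewer inputs than states is studied in [9].

The closest existence results concern the viscous mean field planning problem. Lions [10] obtained smooth solutions for Hamiltonians equal or close to $\frac12|\nabla S|^2$. Porretta [11] obtained weak solutions for coercive Hamiltonians of quadratic growth. Both are reviewed in [12]. Our Hamiltonian $\mathbf f\cdot\nabla S+\frac12S_v^2$ is not coercive, so neither result applies.

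We borrow several ideas: the Lasry–Lions monotonicity identity [13], Sobolev estimates obtained by differentiating a convex problem [12], one-sided bounds of Oleinik type [14], and Kato–Ponce commutator estimates [15].

#### Motivation

An algorithm that iterates on the Schrödinger factors presupposes that they exist. Convexity of (1) does not provide them. Under mismatch the terminal density is much smoother than the terminal potential in the unactuated direction, so the dual problem controls that potential only as a distribution. Sec. V shows that the potential can indeed be unbounded for smooth data.

#### Contributions

- Under A1–A3, feasibility of (1) is equivalent to the existence of smooth positive Schrödinger factors on the closed horizon $[0,1]$. They are unique up to scaling and give the optimal feedback (Theorem 2).
- Under the same assumptions, both properties are equivalent to a scalar steering condition that involves only the $y$-marginals of the endpoints (Theorem 2).
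- Constancy of the input direction matters. For $\mathbf f=(1,0)^\top$, $\mathbf g=(\sin y,\cos y)^\top$, $q=0$ and uniform $\rho_0$, a generic smooth target $\rho_1(y)$ near the uniform density is reachable by a smooth feedback, yet admits no bounded potential (Theorem 3).

| CASBP type | Schrödinger system | Smooth factors for feasible, smooth, positive endpoints |
|---|---|---|
| Matched nondegenerate channels on a torus | linear | exist [3]–[5] |
| One constant input on $\mathbb T^2$, under A1–A3 | nonlinear | exist (Theorem 2) |
| One rotating input on $\mathbb T^2$ | nonlinear | may not exist (Theorem 3) |

#### Organization

Sec. II collects analytic tools. Sec. III recalls the optimality system and its dual functional. Sec. IV proves the existence theorem, Sec. V gives the counterexample, and Sec. VI concludes.

## II. Preliminaries

Throughout, $\tau:=1-t$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the spatial $L^2$ norm and inner product, and $\|h\|_\rho^2:=\int\rho|h|^2$. The space $L^rH^s$ has exponent $r$ in time and regularity $H^s$ in space, and $\iint$ is the space-time integral. Constants $c,C>0$ may change from line to line.

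### A. Fokker–Planck Equations with Rough Drift

**Theorem 1** (Aronson [16], Aronson–Serrin [17]). *Let $\rho\ge0$ be a classical solution of $\partial_t\rho+\nabla\cdot(\rho\mathbf b)=\frac12\Delta\rho$.*

*(a) On $(0,T)\times\mathbb R^2$, if $0<t'<t''<T$ and $|\mathbf x'-\mathbf x''|\le L$, then $\rho(t',\mathbf x')\le C\rho(t'',\mathbf x'')$. The constant depends only on $t',t'',T,L$ and a bound for $\|\mathbf b\|_{L^6L^\infty}$.*

*(b) On $(0,1]\times\mathbb T$, a solution of unit mass satisfies $\rho\le Ct^{-1/2}$ and $\rho\le C\sup\rho(0)$. The constant depends only on a bound for $\|\mathbf b\|_\infty$.*

For any admissible control, the density $p$ of $y_t$ solves, in the sense of distributions,

$$
\partial_tp+(\alpha p)_y=\tfrac12p_{yy},\qquad \alpha(t,y):=\mathbb E[a(t,\mathbf x_t)\mid y_t=y].\tag{2}
$$

The drift $\alpha$ is bounded independently of the control. Theorem 1(b) and the energy estimate for (2) therefore give, uniformly over smooth feedbacks,

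$$
\begin{aligned}
&p\le C &&\text{if the process starts from }\rho_0,\\
&\|p\|_{L^2(t+\tau/2,\,1;\,H^1)}\le C\tau^{-1/4} &&\text{if it starts from a point at time }t.
\end{aligned}\tag{3}
$$

### B. Truncated Sobolev Weights

We use the embedding $H^{1/2}(\mathbb T^2)\subset L^4$ and the standard inequalities

$$
\sup_y\int h^2dv+\int\sup_vh^2\,dy+\|h\|_{H^{1/2}}^2\le C\|h\|\,\|h\|_{H^1}.\tag{4}
$$

Let $\langle\mathbf k\rangle:=(1+|\mathbf k|^2)^{1/2}$. For $s\ge0$ and $N\ge1$, let $\mathsf A$ be the bounded Fourier multiplier with symbol $A(\mathbf k):=\min(\langle\mathbf k\rangle,N)^s$. Put $\mathsf B:=(1-\partial_v^2)^{-1/2}$.

**Lemma 1** (Commutators). *Let $\phi$ be smooth and $\epsilon>0$. With constants independent of $N$:*

*(a) $\|\mathsf A(\phi h)\|_{H^j}\le C\|\mathsf Ah\|_{H^j}$ for $j=0,1$, and $\|[\mathsf A,\phi]h\|\le\epsilon\|\mathsf Ah\|+C_\epsilon\|h\|$.*

*(b) $\|[\mathsf A,r]h\|\le C\|r\|_{H^1}\|\mathsf Ah\|+C\|\mathsf Ar\|_{H^{1/2}}\|h\|_{H^{1/2}}$.*

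*(c) $|\langle\mathsf A(h^2),\mathsf Ar\rangle|\le C\|\mathsf Ah\|\,\|h\|_{H^{1/2}}\|\mathsf Ar\|_{H^{1/2}}$.*

*(d) The form $T_\phi(h,r):=\langle\mathsf Ah_y,\mathsf A(\phi r)\rangle-\langle\mathsf A(\phi h_y),\mathsf Ar\rangle$ is bounded by $C\|\mathsf Ah\|\,\|\mathsf Ar\|$. If $h$ is independent of $v$, it is also bounded by $C\|\mathsf Ah\|_{H^{-1}}\|\mathsf{AB}r\|_{H^1}$.*

*Proof.* The symbol satisfies $A(\mathbf k+\mathbf l)\le C(A(\mathbf k)+A(\mathbf l))$, $A(\mathbf k+\mathbf l)\le CA(\mathbf k)\langle\mathbf l\rangle^s$, and

$$
|A(\mathbf k+\mathbf l)-A(\mathbf k)|\le
\begin{cases}CA(\mathbf k)|\mathbf l|/\langle\mathbf k\rangle,&|\mathbf l|\le|\mathbf k|/2,\\ CA(\mathbf l),&|\mathbf l|>|\mathbf k|/2.\end{cases}\tag{5}
$$

In both cases the difference is at most $CA(\mathbf k)\langle\mathbf l\rangle^{s+1}/\langle\mathbf k\rangle$. Since $\hat\phi$ decays rapidly, this gives the first part of (a) and the bound $\|[\mathsf A,\phi]h\|\le C\|\mathsf Ah\|_{H^{-1}}$. Splitting into high and low frequencies gives the second part.

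For (b), there are $O(\langle\mathbf k\rangle^2)$ lattice points with $|\mathbf l|\le|\mathbf k|$. By Cauchy–Schwarz,

$$
\sum_{|\mathbf l|\le|\mathbf k|}|\hat r(\mathbf l)|\,|\mathbf l|/\langle\mathbf k\rangle\le C\|r\|_{H^1}.
$$

In the first case of (5), $|\mathbf k+\mathbf l|$ is comparable to $|\mathbf k|$, so Schur's test yields the first term of (b). In the second case, replace Fourier coefficients by their moduli and use $H^{1/2}\subset L^4$. The same device and the subadditivity bound prove (c).

Finally,

$$
|T_\phi(h,r)|\le C\sum_{\mathbf k,\mathbf l}|\hat\phi(\mathbf l)|\langle\mathbf l\rangle^{2s+1}\,|\widehat{\mathsf Ah}(\mathbf k)|\,|\widehat{\mathsf Ar}(\mathbf k+\mathbf l)|,
$$

which gives the first bound in (d). If $\mathbf k=(k,0)$, the $v$-frequency of $\mathbf k+\mathbf l$ is $l_2$. Inserting $1\le C\langle\mathbf l\rangle^2\langle\mathbf k+\mathbf l\rangle/(\langle\mathbf k\rangle\langle l_2\rangle)$ gives the second. ∎

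## III. Solution Structure and the Dual Functional

### A. The Schrödinger System

With $u=\mathbf g\cdot\nabla S$, the optimality conditions for (1) are [2]

$$
\partial_t\rho+\nabla\cdot\big(\rho(\mathbf f+\mathbf gu)\big)=\tfrac12\Delta\rho,\tag{6a}
$$

$$
\partial_tS+\mathbf f\cdot\nabla S+\tfrac12u^2+\tfrac12\Delta S=q,\tag{6b}
$$

$$
\rho(0)=\rho_0,\qquad\rho(1)=\rho_1.\tag{6c}
$$

For $\lambda>0$, the Schrödinger factors are $\varphi=e^{S/\lambda}$ and $\widehat\varphi=\rho e^{-S/\lambda}$.

Let $\mathcal L:=\partial_t+(\mathbf f+\mathbf gu)\cdot\nabla+\frac12\Delta$, so that $\frac d{dt}\int\rho h=\int\rho\,\mathcal Lh$. Under A2 we have $u=S_v$. Writing $\mathbf H=\nabla^2S$ and $\mathbf J$ for the Jacobian of $\mathbf f$, (6b) gives

$$
\mathcal LS=q+\tfrac12u^2,\qquad \mathcal L(\partial S)=\partial q-\partial\mathbf f\cdot\nabla S\quad\text{for }\partial\in\{\partial_t,\partial_y,\partial_v\},\tag{7}
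$$

$$
\mathcal L\mathbf H+\mathbf J^\top\mathbf H+\mathbf{HJ}+\mathbf{Hgg}^\top\mathbf H=\nabla^2q-S_y\nabla^2a-u\nabla^2F.\tag{8}
$$

Given a terminal potential $\psi\in C^{2,1/2}$, the maximum principle applied to (7) bounds $\nabla S$. Schauder theory [18] then gives a unique solution $S^\psi$ of (6b) with $S^\psi(1)=\psi$. It also gives a positive solution $\rho^\psi$ of (6a) with $\rho^\psi(0)=\rho_0$. Both inherit any higher Hölder regularity of $\psi$.

In the variable $\psi=\lambda\log\varphi(1,\cdot)$, one epoch of the recursion of [1] is

$$
\psi\longmapsto\psi+\lambda\log\big(\rho_1/\rho^\psi(1)\big).
$$

Its smooth fixed points therefore correspond exactly to the smooth solutions of (6).

### B. The Dual Functional

Let $S=S^\psi$ and let $\tilde u$ be any admissible control. Itô's formula gives, for $t<t'$,

$$
\mathbb E\big[S(t',\mathbf x_{t'})-S(t,\mathbf x_t)\big]=\mathbb E\int_t^{t'}\big(q+\tfrac12\tilde u^2\big)-\tfrac12\,\mathbb E\int_t^{t'}(\tilde u-u)^2.\tag{9}
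$$

Hence the dual functional

$$
\mathcal J(\psi):=\int\psi\rho_1-\int S^\psi(0)\rho_0
$$

is at most the cost of any feasible control. By the comparison principle, it is Lipschitz in the supremum norm. By (9), its gradient is $\rho_1-\rho^\psi(1)$.

For a solution $S$ of (6b), put

$$
M:=1+\iint u^2 .
$$

This integral has no weight. We call $S$ *normalized* if $\int S(0)\rho_0=0$, which can be arranged by adding a constant.

## IV. Analysis of the Schrödinger System

Secs. IV-A and IV-B bound $S$ in terms of $M$, and Sec. IV-C shows that feasibility bounds $M$. Sec. IV-D constructs a solution on $[0,1)$ with estimates that are scale-invariant in two dimensions but weighted by $\rho$. Sec. IV-E removes the weight. Sec. IV-F proves smoothness at the terminal time, and Sec. IV-G assembles the theorem.

### A. Recovering the Potential from the Feedback

By A3, the functions $1$ and $a(t,y,\cdot)$ are linearly independent. So there are smooth weights $\phi_0,\phi_1$ with

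$$
\int\phi_0\,dv=\int a\phi_1\,dv=1,\qquad\int a\phi_0\,dv=\int\phi_1\,dv=0.
$$

Put $\bar S:=\int\phi_0S\,dv$ and $\tilde S:=S-\bar S$. The function $\tilde S$ is determined by $u=S_v$, and

$$
\sup_v\tilde S^2\le C\int u^2dv,\qquad\|\mathsf A\tilde S\|\le C\|\mathsf Au\|.\tag{10}
$$

The next result recovers $\bar S$ with the loss of one derivative.

**Proposition 1** (Observability). *Let $S$ be a normalized smooth solution of (6b) on $[0,1)\times\mathbb T^2$ with $M<\infty$. Then, uniformly in $N$,*

$$
\|\mathsf A\bar S\|_{L^2H^{-1}}\le CM^{1/2}\big(1+\|\mathsf Au\|_{L^2L^2}\big),\tag{11}
$$

$$
\|\bar S\|_{L^2H^{-1}}+\|\sqrt\tau\,\bar S\|_{L^2L^2}+\|S\|_{L^\infty H^{-3}}\le CM.\tag{12}
$$

*Proof.* Write $[u]$ for any function $\int\Phi u\,dv$ with a fixed smooth $\Phi$. If $\int\phi\,dv=0$, then $\int\phi S\,dv=[u]$ by integration by parts. In particular $\theta:=\int\phi_1S\,dv=[u]$. Averaging (6b) against $\phi_0$ and $\phi_1$ gives

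$$
\partial_t\bar S+\tfrac12\bar S_{yy}=r_0,\qquad\partial_t\theta+\tfrac12\theta_{yy}+\bar S_y=r_1,\tag{13}
$$

where $r_i=\partial_y[u]+[u]+n_i$ and $n_i=\int\phi_i(q-\frac12u^2)\,dv$.

Let a subscript $k$ denote the $k$th Fourier coefficient in $y$. For $k\ne0$, divide $[0,1]$ into intervals $I$ of length $k^{-2}$. Test the second equation against a nonnegative bump $\chi$ of unit mass in $I$, with $\chi\le Ck^2$ and $|\chi'|\le Ck^4$. This gives

$$
\Big|\int\chi\bar S_k\,dt\Big|\le C|k|\int_I\big(k^2|\theta_k|+|r_{1,k}|\big).
$$

The first equation reads $\bar S_k'=\frac12k^2\bar S_k+r_{0,k}$. Hence $\sup_I|\bar S_k|\le C|\int\chi\bar S_k|+C\int_I|r_{0,k}|$. Summing over $I$,

$$
k^{-2}\|\bar S_k\|_{L^\infty_t}+|k|^{-1}\|\bar S_k\|_{L^2_t}\le C\sum\|[u]_k\|_{L^2_t}+\frac C{|k|}\sum_i\|n_{i,k}\|_{L^1_t},\tag{14}
$$

where the first sum has finitely many terms. By Lemma 1(a) and the subadditivity bound for $A$,

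$$
\|\mathsf A[u]\|\le C\|\mathsf Au\|,\qquad A(k,0)|n_{i,k}|\le C(1+\|u\|\,\|\mathsf Au\|).
$$

Choose the additive constant for now so that $\bar S_0(0)=0$. Then (13) gives $|\bar S_0|\le CM$. Multiplying (14) by $A(k,0)$ and summing squares proves (11). The case $s=0$ is the first bound in (12).

For the second bound, write

$$
\bar S_k(t)=e^{-k^2\tau/2}\bar S_k(1)-\int_t^1e^{-k^2(t'-t)/2}r_{0,k}(t')\,dt'.
$$

After multiplication by $\sqrt\tau$, both terms have $L^2_t$ norm at most a constant times the right side of (14).

Finally, (6b) bounds $\partial_tS$ by $CM$ in $L^1H^{-3}$, which gives the third bound. In particular $|\int S(0)\rho_0|\le CM$, so all the bounds survive normalization. ∎

### B. Bounds Before the Terminal Time

**Proposition 2** (Interior bounds). *Let $S$ be a normalized smooth solution of (6b) on $[0,1]\times\mathbb T^2$. Then*

$$
|S|\le CM\tau^{-5/4},\qquad|\nabla S|\le CM\tau^{-7/4},\qquad u_v\ge-CM/\tau.\tag{15}
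$$

*Proof.* Start the process from $\mathbf x$ at time $t$. For any smooth feedback and $t'>t$, (10) gives

$$
|\mathbb ES(t',\mathbf x_{t'})|\le C\|p(t')\|_{H^1}\big(\|\bar S(t')\|_{H^{-1}}+\|u(t')\|\big).
$$

By (3) and (12), the average of the right side over $t'\in[t+\tau/2,1]$ is at most $CM\tau^{-5/4}$. Now (9) with $\tilde u=0$ bounds $S(t,\mathbf x)$ from below, and with $\tilde u=u$ from above.

From here on, use the feedback $u$ and let $I=[t,t+\tau/2]$. Take $B=CM\tau^{-5/4}\ge1+\sup_I|S|$. By (7),

$$
\mathcal L(S+B)^2\ge|\nabla S|^2-CB,\qquad\mathcal L|\nabla S|^2\ge|\mathbf H|^2-C(1+|\nabla S|^2).
$$

The first inequality gives $\mathbb E\int_I|\nabla S|^2\le CB^2$. The second makes $e^{Ct'}(1+|\nabla S|^2)$ a submartingale along the path. Thus $|\nabla S(t,\mathbf x)|^2\le CB^2/\tau$, which is the gradient bound. The second inequality then also gives

$$
\mathbb E\int_I|\mathbf H|^2\le CM^2\tau^{-7/2}.\tag{16}
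$$

For the last bound, define an adapted vector $\boldsymbol\xi=(\xi^y,\xi^v)$ along the path by

$$
\xi^v(t')=\big(1-4(t'-t)/\tau\big)_+,\qquad\dot\xi^y=a_y\xi^y+a_v\xi^v,\qquad\xi^y(t)=0.
$$

Then $|\xi^y|\le C\tau$, and $\dot{\boldsymbol\xi}=\mathbf J\boldsymbol\xi+\mathbf g\beta$ with $|\beta|\le C/\tau$. By (8), the drift of $\boldsymbol\xi^\top\mathbf H\boldsymbol\xi$ is

$$
-(\mathbf g^\top\mathbf H\boldsymbol\xi)^2+2\beta\,\mathbf g^\top\mathbf H\boldsymbol\xi+O(1+|\nabla S|)\le\beta^2+CM\tau^{-7/4}.
$$

For $t'\in[t+\tau/4,t+\tau/2]$ we have $\xi^v=0$, and therefore

$$
u_v(t,\mathbf x)\ge-C\tau^2\,\mathbb E|\mathbf H(t',\mathbf x_{t'})|-C\tau^{-1}-CM\tau^{-3/4}.
$$

Average over these $t'$. By (16), the first term contributes at worst $-CM\tau^{-1/4}$. ∎

### C. Feasibility Bounds the Dual Variables

**Proposition 3** (Coercivity). *If (1) is feasible, then $M$ is bounded on $\{\psi\in C^\infty:\mathcal J(\psi)\ge\mathcal J(0)\}$.*

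*Proof.* Suppose that $M_j\to\infty$ along a sequence $\psi_j$ in this set, with $S_j$ normalized. By Propositions 1 and 2, along a subsequence:

- $S_j/M_j\to V$ weakly-\*, together with its spatial gradient, in $L^\infty([0,1-\delta]\times\mathbb T^2)$ for every $\delta>0$;
- $\psi_j/M_j\to\psi_\infty$ weakly in $H^{-3}$.

Since $u_j/M_j\to0$ in $L^2$, the limit $V$ is independent of $v$. Dropping $u_j^2$ from (6b) gives $\partial_tV+\frac12V_{yy}+aV_y\le0$ for every $v$. Consequently, as measures,

$$
-\partial_tV-\tfrac12V_{yy}\ge\max(a_-V_y,\,a_+V_y).\tag{17}
$$

Fix a feasible process, with $p$ and $\alpha$ as in (2). By Girsanov's theorem, $\mathbf x_t$ has a density, and $p>0$ almost everywhere because $a$ is bounded. By A3, $a_-<\alpha<a_+$ almost everywhere.

Apply (9) to this process. Since $\mathcal J(\psi_j)\ge\mathcal J(0)$, its last term is bounded. So $\mathbb ES_j(t,\mathbf x_t)$ is bounded uniformly in $j$ and $t$, and

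$$
\int Vp\,dy=0\ \text{ for a.e. }t,\qquad\langle\psi_\infty,\rho_1\rangle=0.
$$

Test (17) against $\kappa(t)$ times a mollification of $p$, where $0\le\kappa\in C_c^\infty(0,1)$. Using (2) and removing the mollification, we obtain

$$
\iint\kappa p\,\big(\max(a_-V_y,a_+V_y)-\alpha V_y\big)\le0.
$$

Hence $V_y=0$, and then $V=0$.

Let $\phi$ be a smooth probability density. Let $\phi^t$ be the terminal density of the uncontrolled process started from $\phi$ at time $t$. By (9), $\int\psi_j\phi^t\le\int S_j(t)\phi+C$. Divide by $M_j$, average over $t\in[1-2\delta,1-\delta]$, and let $j\to\infty$ and then $\delta\to0$. This gives $\langle\psi_\infty,\phi\rangle\le0$. So $\psi_\infty$ is a nonpositive measure annihilating $\rho_1>0$, and therefore $\psi_\infty=0$.

On the other hand, the uncontrolled density $\rho^{\rm free}$ started from $\rho_0$ is bounded below. So (9) gives $\int\psi_j\rho^{\rm free}(1)\le C-cM_j$, which contradicts $\psi_\infty=0$. ∎

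### D. A Solution with Scale-Invariant Bounds

Write $\omega:=\sqrt\rho$ and $p:=\int\rho\,dv$.

**Proposition 4** (Weighted estimates). *If (1) is feasible, then (6a)–(6b) has a smooth solution on $[0,1)\times\mathbb T^2$ with $\rho>0$, $\rho(0)=\rho_0$, and $\rho(t)\to\rho_1$ in $L^2$ as $t\to1$. It satisfies $M<\infty$, $u_v\ge-C/\tau$, $\partial_tp\in L^2H^1$, and*

$$
\sup_{t<1}\big(\|u\|_\rho+\|\omega\|_{H^1}\big)<\infty,\qquad d(t):=1+\|\nabla u\|_\rho+\|\omega\|_{H^2}\in L^2(0,1).\tag{18}
$$

*Proof.* **Step 1: Penalization.** For $\varepsilon>0$, maximize

$$
\mathcal J(\psi)-\tfrac\varepsilon2\|(1-\Delta)^2\psi\|^2
$$

over $H^4\subset C^{2,1/2}$. A maximizer exists because $\mathcal J$ is bounded above and weakly continuous on $H^4$. With $\rho=\rho^\psi$, it satisfies

$$
\rho(1)=\rho_1-\varepsilon(1-\Delta)^4\psi.\tag{19}
$$

Elliptic bootstrapping shows that $\psi$ is smooth. Let $S$ be the normalization of $S^\psi$. All constants below are independent of $\varepsilon$.

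Comparison with $\psi=0$ gives $\mathcal J(\psi)\ge\mathcal J(0)$ and $\varepsilon\|\psi\|_{H^4}^2\le C$. Thus $M\le C$ by Proposition 3. By (15) and interior regularity, all derivatives of $S$ and $\log\rho$ are bounded on each $[0,1-\delta]\times\mathbb T^2$. We claim that

$$
\int_0^1\big(\|u\|_\rho^2+\|\omega\|_{H^1}^2+\tau^2\|\nabla S\|_\rho^2\big)dt\le C.\tag{20}
$$

By (9) and (19), the cost of $u$ is at most $\mathcal J(\psi)\le C$, which bounds the first term. With $\mathbf b=\mathbf f+\mathbf gu$, the entropy identity

$$
\frac d{dt}\int\rho\log\rho=-2\|\nabla\omega\|^2+\int\mathbf b\cdot\nabla\rho
$$

bounds the second. For the third, integrate

$$
\mathcal L(\tau^2S^2)=-2\tau S^2+\tau^2S(2q+u^2)+\tau^2|\nabla S|^2
$$

against $\rho$. Here $\tau^2|S|\le C$ by (15), and $\iint\tau\rho S^2\le C$ by (3), (10) and (12).

Define the finite quantities

$$
D:=1+\Big(\iint\rho|\nabla u|^2\Big)^{1/2},\qquad K:=\sup_t\|u\|_\rho,\qquad Y:=D+K.
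$$

Our goal is the inequality $Y\le CY^{3/4}$.

With $R=\log\rho$, the Fisher information obeys

$$
\frac d{dt}\int\rho|\nabla R|^2=-\int\rho|\nabla^2R|^2+2\int\rho\,\nabla^2R:\nabla\mathbf b.
$$

An integration by parts gives $\int\rho|\nabla R|^4\le C\int\rho|\nabla^2R|^2$. It follows that

$$
\|\omega\|_{L^\infty H^1}+\|\omega\|_{L^2H^2}+\|\omega^{-1}\nabla^2\rho\|_{L^2L^2}\le CD.\tag{21}
$$

**Step 2: The unactuated derivatives.** We show that for every smooth $\phi$,

$$
\Big|\iint\rho\phi S_y\Big|\le C_\phi,\qquad\Big|\iint\rho\phi S_{yy}\Big|\le C_\phi Y^{3/2}.\tag{22}
$$

The point is that averages of $\rho$ in $v$ gain the derivative that $\bar S$ loses. Put $\mu_\phi:=\int\phi\rho\,dv$. By (6a), there are smooth $\phi^\sharp,\phi^\flat$ such that

$$
\big(\partial_t-\tfrac12\partial_y^2\big)\mu_\phi=\partial_y\mu_{\phi^\sharp}+\mu_{\phi^\flat}+\int\phi_v\rho u\,dv.\tag{23}
$$

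Since $p\le C$, every such average is bounded, and the last term is bounded in $L^2L^2$. Applying the $L^2$ estimate for the heat equation twice gives $\|\mu_\phi\|_{L^2H^2}\le C$.

Next, by (4),

$$
\int\Big(\int|u\rho_y|\,dv\Big)^2dy\le4\|u\|_\rho^2\sup_y\int\omega_y^2\,dv\le C\|u\|_\rho^2\|\omega\|_{H^1}\|\omega\|_{H^2}.
$$

By (20) and (21), the time integral of this expression is at most $CY^3$. Also $\|\int\rho|u_y|\,dv\|_{L^2L^2}\le CD$. So the last term of (23) is at most $CY^{3/2}$ in $L^2H^1$, and

$$
\|\mu_\phi\|_{L^2H^3}\le CY^{3/2}.\tag{24}
$$

Split $S=\bar S+\tilde S$ and integrate by parts in $y$. For $j=1,2$, the bounds (10), (12) and $p\le C$ yield

$$
\Big|\iint\rho\phi\,\partial_y^jS\Big|\le C\|\mu_\phi\|_{L^2H^{j+1}}+C\|\omega^{-1}\partial_y^j(\rho\phi)\|_{L^2L^2}.
$$

Together with (20), (21) and (24), this proves (22).

**Step 3: The bound for $D$.** By (19) and (12),

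$$
-\int\rho(1)\Delta\psi\le-\int\psi\,\Delta\rho_1\le C.\tag{25}
$$

The trace of (8) is

$$
\mathcal L\Delta S+|\nabla u|^2=\Delta q-2a_yS_{yy}-S_y\Delta a-2a_vu_y-2\nabla F\cdot\nabla u-u\Delta F.
$$

Integrate it against $\rho$ over $[0,1]\times\mathbb T^2$. By (20), (22) and (25),

$$
D^2\le CY^{3/2}.\tag{26}
$$

**Step 4: The terminal feedback.** By (7), $\mathcal L\partial_tS=\partial_tq-S_y\partial_ta-u\,\partial_tF$. So (20) and (22) show that $\int\rho\,\partial_tS$ is bounded at $t=1$. Integrating (6b) against $\rho(1)$ and using (25), we get

$$
\tfrac12\|u(1)\|_\rho^2\le C+C\|u(1)\|_\rho+\Big|\int\rho(1)\,a\psi_y\Big|.
$$

Substitute (19) into the last term. The part containing $\rho_1$ is bounded by (12). In the other part, the highest derivative of $\psi$ is removed by an integration by parts, leaving at most $C\varepsilon\|\psi\|_{H^4}^2\le C$. Hence $\|u(1)\|_\rho\le C$.

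**Step 5: The bound for $K$.** The equation for $u$ in (7) contains the large term $-a_vS_y$. To cancel it, split

$$
u=z+\zeta,\qquad\zeta:=\tau a_vS_y.
$$

By (7) and the bound $\tau|S_y|\le C\tau^{-3/4}$,

$$
\mathcal Lz=e_-,\qquad\mathcal L\zeta=-\zeta/\tau+e_+,\qquad e_\pm=\pm\tau\nabla a_v\cdot\nabla S_y+O\big(\tau^{-3/4}(1+|u|)\big).
$$

Let $\mathcal N(h):=\sup_t\|h\|_\rho+(\iint\rho|\nabla h|^2)^{1/2}$ and $n(t):=\|u\|_\rho+\|\omega\|_{H^1}$. Moving the gradient off $S_y$ gives

$$
\Big|\int\rho h\,e_\pm\Big|\le C\tau^{-3/4}n(t)\|h\|_\rho+C\tau\|S_y\|_\rho\|\nabla h\|_\rho.
$$

We have $n\le CY$ and $\int n^2dt\le C$. Since $\tau^{-3/4}\in L^{8/7}$, Hölder's inequality gives $\int\tau^{-3/4}n\,dt\le CY^{3/4}$. With (20),

$$
\int_0^1\Big|\int\rho h\,e_\pm\Big|\,dt\le CY^{3/4}\mathcal N(h).
$$

Now use $\frac d{dt}\|h\|_\rho^2=\|\nabla h\|_\rho^2+2\int\rho h\,\mathcal Lh$.

- For $h=z$, integrate backward from $z(1)=u(1)$. This gives $\mathcal N(z)\le CY^{3/4}$.
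- For $h=\zeta$, integrate forward from $t=0$. The term $-\zeta/\tau$ has the favorable sign, and $\nabla\zeta=\nabla u-\nabla z$ is already controlled. This gives $\mathcal N(\zeta)\le C(D+Y^{3/4})$.

Thus $K\le C(D+Y^{3/4})$. With (26) we obtain $Y\le CY^{3/4}$, so $Y\le C$.

**Step 6: The limit.** Along a sequence $\varepsilon\to0$, the solutions converge smoothly on each $[0,1-\delta]\times\mathbb T^2$. The bounds pass to the limit by Fatou's lemma. The bound on $\partial_tp$ follows from (2) and (24).

For smooth $\phi$, (6a) gives $|\int\phi(\rho(t)-\rho(1))|\le C_\phi\tau$ uniformly in $\varepsilon$. By (19), $\|\rho(1)-\rho_1\|_{H^{-4}}\le C\sqrt\varepsilon$. So the limiting density tends to $\rho_1$ in distributions as $t\to1$. The convergence holds in $L^2$ because $\omega$ is bounded in $H^1$. ∎

### E. Two-Sided Bounds on the Density

The estimates (18) say nothing about $u$ where $\rho$ is small. The one-sided bound on $u_v$ closes this gap.

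**Proposition 5** (No vacuum or concentration). *The solution in Proposition 4 satisfies $c\le\rho\le C$ on $[0,1)\times\mathbb T^2$.*

*Proof.* Put $\chi:=\rho/(1+\rho)$ and $Z(t)^2:=\sup_y\int\chi^2u^2dv$. We have $\chi\le\min(1,\omega)$ and $|\nabla\chi|\le2\min(1,\omega)|\nabla\omega|$. By (4) and (18),

$$
\|\chi u\nabla\omega\|^2\le Z^2\int\sup_v|\nabla\omega|^2dy\le CZ^2d.
$$

Differentiating $\int\chi^2u^2dv$ in $y$ gives

$$
Z^2\le C\|u\|_\rho\big(\|u\|_\rho+\|u_y\|_\rho+\|\chi u\,\omega_y\|\big)\le Cd+CZd^{1/2}.
$$

Therefore

$$
Z^2\le Cd,\qquad\|\chi u\nabla\omega\|\le Cd.\tag{27}
$$

From (6a),

$$
|\partial_t\chi^2|\le C\big(1+|\nabla\omega|^2+|\nabla^2\omega|+\omega|u_v|+\chi|u||\nabla\omega|\big).
$$

By (4) and (27), the right side has $L^2$ norm at most $Cd$. So $\chi^2(t)-\chi^2(1)$ is $O(\sqrt\tau)$ in $L^2$ and bounded in $H^1$. Its modulus is bounded below on the set

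$$
E_t:=\big\{\mathbf x:\ \rho(t,\mathbf x)\notin[\tfrac12\min\rho_1,\ 2\max\rho_1]\big\}.
$$

By Chebyshev's inequality and (4),

$$
|E_t|\le C\tau,\qquad\sup_y\big|\{v:(y,v)\in E_t\}\big|\le C\sqrt\tau.\tag{28}
$$

Let $m(t):=\|u(t)\|_\infty$. Since $u_v\ge-C/\tau$ and $\int u\,dv=0$, there is a segment in the $v$-direction, of length $cm\tau$, on which $|u|\ge m/2$. By (28), either $m\tau\le C\sqrt\tau$, or at least half of this segment lies outside $E_t$. In the latter case $m^3\tau\le CZ^2\le Cd$. In both cases,

$$
m(t)^6\le C\big(\tau^{-3}+\tau^{-2}d(t)^2\big).\tag{29}
$$

Fix $(t,\mathbf x)$ with $\tau$ small. Lift $\rho$ to $\mathbb R^2$ on the time interval $(1-4\tau,1-\tau/4)$, and rescale time by $\tau$ and space by $\sqrt\tau$. By (29), the rescaled drift is bounded in $L^6L^\infty$ independently of $\tau$.

By (28), for a fixed large $L$, the ball of radius $L\sqrt\tau$ about $\mathbf x$ contains points $\mathbf x'\notin E_{1-2\tau}$ and $\mathbf x''\notin E_{1-\tau/2}$. Theorem 1(a) gives

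$$
C^{-1}\rho(1-2\tau,\mathbf x')\le\rho(t,\mathbf x)\le C\rho(1-\tau/2,\mathbf x'').
$$

This proves the claim near $t=1$. Elsewhere $\rho$ is continuous and positive. ∎

### F. Smoothness at the Terminal Time

**Proposition 6** (Terminal regularity). *The solution in Proposition 4 extends smoothly to $[0,1]\times\mathbb T^2$.*

*Proof.* By Proposition 5, (18) and (4),

$$
u\in L^\infty L^2\cap L^2H^1\subset L^4H^{1/2},\qquad\rho\in L^\infty H^1\cap L^2H^2.
$$

Then (6a) gives $\partial_t\rho\in L^2L^2$, so $\rho\in C([0,1];H^1)$. Take all time norms on $I=[1-\delta,1]$. The quantity

$$
\eta:=\sqrt\delta+\|u\|_{L^4H^{1/2}}+\|\rho-\rho_1\|_{L^\infty H^1}
$$

tends to zero with $\delta$.

Fix $s$ and put

$$
U:=\|\mathsf Au\|_{L^2L^2},\qquad P:=\|\mathsf A\rho\|_{L^\infty L^2}+\|\mathsf A\rho\|_{L^2H^1}.
$$

These are finite because $\mathsf A$ is bounded. Below, $C$ is independent of $N$ and $\delta$, while $C_\delta$ is independent of $N$.

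Apply Lemma 1(b) to $\rho-\rho_1$ and Lemma 1(a) to $\rho_1$. This gives

$$
\|\mathsf A(\rho u)-\rho\,\mathsf Au\|_{L^2L^2}\le C\eta(U+P)+C_\delta.\tag{30}
$$

Write (6a) as $(\partial_t-\frac12\Delta)\rho=-\nabla\cdot(\mathbf f\rho)-(\rho u)_v$. The energy estimate for $\mathsf A\rho$, started from the smooth function $\rho(1-\delta)$, gives $P\le C_\delta+CU+C\eta P$. After applying $\mathsf{AB}$ instead, the source has $L^2L^2$ norm at most $C(P+U)+C_\delta$. For small $\delta$ we conclude that

$$
P+\|\mathsf{AB}\rho\|_{L^\infty H^1}\le CU+C_\delta.\tag{31}
$$

For $t<1$, the two equations (6a) and (6b) give

$$
\frac d{dt}\langle\mathsf AS,\mathsf A\rho\rangle=\langle\mathsf Au,\mathsf A(\rho u)\rangle+\langle\mathsf Au,\mathsf A(F\rho)\rangle+\big\langle\mathsf A(q-Fu-\tfrac12u^2),\mathsf A\rho\big\rangle+T_a(S,\rho).
$$

We estimate the integrals of these terms over $I$.

- By (30) and $\rho\ge c$, the first is at least $cU^2-U(C\eta(U+P)+C_\delta)$.
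- By Lemma 1(a) and (c), the second and third have modulus at most $C\eta UP+CP$.
- For the last, split $S=\tilde S+\bar S$ and use the two bounds of Lemma 1(d). With (10), (11) and (31), its modulus is at most $C\sqrt\delta\,(U+C_\delta)^2$.

It remains to bound the endpoint values. The value at $1-\delta$ is at most $C_\delta$ in modulus. By (12),

$$
|\langle\mathsf AS(t),\mathsf A\rho_1\rangle|\le\|S(t)\|_{H^{-3}}\|\rho_1\|_{H^{2s+3}}\le C.
$$

Since $\partial_tp\in L^2H^1$ and $\partial_t\rho\in L^2L^2$,

$$
|\langle\mathsf AS(t),\mathsf A(\rho(t)-\rho_1)\rangle|\le C_N\sqrt\tau\,\big(\|\bar S(t)\|_{H^{-1}}+\|u(t)\|\big).
$$

The bracket is square integrable in time, so the right side tends to zero along some sequence $t\to1$.

Altogether, $cU^2\le C\eta U^2+C_\delta(1+U)$. Fixing $\delta$ small bounds $U$ and $P$ independently of $N$. Let $N\to\infty$ and use (10) and (11). We find that $u$, $S$ and $\rho$ lie in $L^2H^s$ for every $s$. The equations then give continuity in time with values in every $H^s$, and the same for all time derivatives. ∎

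### G. Solvability of the Schrödinger System

Let $p_i:=\int\rho_i\,dv$ be the $y$-marginals of the endpoints.

**Theorem 2.** *Under A1–A3, the following are equivalent.*

*(i) Problem (1) is feasible.*

*(ii) System (6) has a solution in $C^\infty([0,1]\times\mathbb T^2)$ with $\rho>0$.*

*(iii) There is a smooth $\alpha$ on $[0,1]\times\mathbb T$, with $a_-<\alpha<a_+$, such that $dy=\alpha(t,y)\,dt+dw$ carries $p_0$ to $p_1$.*

*In that case, $\rho$ is unique, $S$ is unique up to an additive constant, and $u=S_v$ is the unique optimal control. Consequently, for every $\lambda>0$, the Sinkhorn recursion with memory has a smooth positive fixed point, unique up to scaling.*

*Proof.* Propositions 4–6 show that (i) implies (ii). If (ii) holds, then $\alpha=\mu_a/p$ satisfies (iii).

Assume (iii), and let $p>0$ be the corresponding solution of $\partial_tp+(\alpha p)_y=\frac12p_{yy}$. We first arrange that $\alpha(i,\cdot)=\alpha_i$ for $i=0,1$, where

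$$
\alpha_i:=p_i^{-1}\int a(i,\cdot)\rho_i\,dv\in(a_-,a_+).
$$

For any smooth $\Phi$, the equation is preserved if we add $\Phi_y$ to $p$ and $-\partial_t\Phi+\frac12\Phi_{yy}$ to the flux $\alpha p$. Take

$$
\Phi=\delta\,\kappa(\tau/\delta)\,\big(\alpha_1-\alpha(1,\cdot)\big)p_1,
$$

where $\kappa$ is smooth with compact support in $[0,\infty)$, $\kappa(0)=0$, $\kappa'(0)=1$ and $-\epsilon\le\kappa'\le1$. On the support of $\Phi$, the new drift is

$$
\alpha(1,\cdot)+\kappa'(\tau/\delta)\big(\alpha_1-\alpha(1,\cdot)\big)+O(\delta).
$$

It equals $\alpha_1$ at $t=1$. It stays in $(a_-,a_+)$ if first $\epsilon$ and then $\delta$ is small. The time $t=0$ is treated in the same way.

Now let $\pi(t,y,\cdot)$ be the probability density in $v$ proportional to $((1-t)\rho_0+t\rho_1)e^{\vartheta a}$. Choose $\vartheta(t,y)$ so that $\int a\pi\,dv=\alpha$. As a function of $\vartheta$, this mean increases from $a_-$ to $a_+$ with positive derivative. So $\vartheta$ exists, is smooth, and vanishes at $t=0,1$.

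The density $\rho=p\pi$ joins $\rho_0$ to $\rho_1$, and $\partial_t\rho+\nabla\cdot(\mathbf f\rho)-\frac12\Delta\rho$ has zero mean in $v$. That expression therefore equals $-(\rho\tilde u)_v$ for a smooth feedback $\tilde u$. This proves (i).

Finally, let $(\rho,S)$ be as in (ii). By (9), every feasible control $\tilde u$ has cost $\mathcal J(S(1))+\frac12\mathbb E\int(\tilde u-u)^2$. So $u$ is the unique optimal control, and two smooth solutions have the same $u$ and $\rho$. The difference $h$ of their potentials is independent of $v$ and solves $\partial_th+ah_y+\frac12h_{yy}=0$. By A3, $h_y=0$, and hence $h$ is constant. ∎

**Corollary 1** (A sufficient condition). *Assume A1–A3. Let $G$ be a periodic primitive of $p_0-p_1$, and put*

$$
\Lambda:=\frac{\|G\|_\infty+\frac12\max_i\|p_i'\|_\infty}{\min_i\min p_i}.
$$

*If $a_-<-\Lambda$ and $a_+>\Lambda$ everywhere, then (6) has a smooth solution.*

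*Proof.* Condition (iii) holds with $p=(1-t)p_0+tp_1$ and $\alpha=(G+\frac12p_y)/p$. ∎

## V. An Example with a Rotating Input Direction

We now replace A2–A3 by the data

$$
\mathbf f=\begin{pmatrix}1\\0\end{pmatrix},\qquad\mathbf g=\begin{pmatrix}\sin y\\\cos y\end{pmatrix},\qquad q=0,\qquad\rho_0=1,\qquad\rho_1=\frac{e^{r(y)}}{\int e^r}.
$$

The matrix $\mathbf{gg}^\top$ is still a rank-one projection. Moreover, $\mathbf g$ and the Lie bracket $[\mathbf f,\mathbf g]$ form an orthonormal frame at every point. Equations (6) and (9) remain valid.

**Theorem 3.** *There is a neighborhood $\mathcal O$ of $0$ in $C^2(\mathbb T)$ such that the following holds for all $r$ in a subset of $\mathcal O\cap C^\infty$ that is open and dense in the $C^\infty$ topology.*

*(a) A smooth feedback steers $\rho_0$ to $\rho_1$.*

*(b) The optimal control is unique and is an unbounded feedback $u=S_y\sin y$. Its potential satisfies, for some $c\neq0$,*

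$$
S(1,y)=c\,y^{-(3-\sqrt5)/2}+O(1)\qquad\text{as }y\downarrow0.
$$

*(c) System (6) has no solution that is smooth for $t<1$, has bounded $S$, and attains $\rho_1$ in $L^2$.*

*Proof.* **Step 1: Smooth reachability.** A smooth positive path of densities $\rho(t,y)$ is produced by a smooth feedback if its control flux can be chosen to vanish at $y=0$ and $y=\pi$. With ordinary Lebesgue measure in $y$, this means

$$
e(t):=\frac d{dt}\int_0^\pi\rho\,dy-\big[\tfrac12\rho_y-\rho\big]_0^\pi=0.
$$

Take a smooth positive path from $\rho_0$ to $\rho_1$ with $\partial_t\rho=\frac12\rho_{yy}-\rho_y$ at $t=0,1$. Then $e(0)=e(1)=0$. Add $e(t)\beta(y)$, where $\beta$ has zero integral on each half-circle, $[\frac12\beta'-\beta]_0^\pi=1$, and $\|\beta\|_\infty$ is small. The new path is positive and has $e=0$. This proves (a).

**Step 2: A class of singular potentials.** Put $\gamma=\sin y$, $u=\gamma S_y$, $b=\gamma u$ and $R=\log\rho$. For functions of $(t,y)$, equations (6a)–(6b) become

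$$
\partial_tS+S_y+\tfrac12S_{yy}=-\tfrac12u^2,\qquad\partial_tR+R_y-\tfrac12R_{yy}=\tfrac12R_y^2-bR_y-b_y.\tag{32}
$$

Let $E^k:=L^2H^{k+1}\cap H^1H^{k-1}\subset C([0,1];H^k)$, and

$$
X:=\{\psi:\ \gamma^k\psi\in H^k(\mathbb T)\ \text{ for }k=0,1,2\}.
$$

We seek $\gamma^kS\in E^k$ for $k=0,1,2$, and $R\in E^2$ with $R(0)=0$. Then $u\in E^0$ and $b\in E^1$. Hence $\gamma^ku^2\in L^2H^{k-1}$, and the right side of the second equation lies in $L^2H^1$.

The linearization of (32) at zero is uniquely solvable in these spaces. To see this, apply the $L^2$ theory of the heat equation successively to $S$, $\gamma S$, $\gamma^2S$ and $R$. By the implicit function theorem, (32) has a solution depending smoothly on $\psi=S(1)$ near $0$ in $X$.

By Hardy's inequality, $\psi\mapsto W:=\gamma^2\psi$ identifies $X$ with $H_0^2(0,\pi)\oplus H_0^2(\pi,2\pi)$. In particular, smooth functions are dense in $X$.

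**Step 3: An ordinary differential equation at the terminal time.** Put $\sigma=\cos2y$, $B=R_y-b$, and

$$
Q:=(R-\gamma^2S)_{yy}+\sigma S.
$$

From (32), $(\partial_t-\frac12\partial_y^2)(R-\gamma^2S)=\sigma S+\frac12B^2-B$. It follows that

$$
\big(\partial_t-\tfrac12\partial_y^2\big)Q=(\sigma'-\sigma)S_y+\tfrac12\sigma''S-\tfrac12\sigma u^2+\big(\tfrac12B^2-B\big)_{yy}.
$$

The right side lies in $C([0,1];H^{-1})$, and $Q(0)\in L^2$. So $Q(1)\in H^{3/4}\subset C^0$. At $t=1$, the definition of $Q$ reads

$$
\mathcal HW:=-W''+\frac W{\sin^2y}=\mathcal K(\psi)-R_{yy}(1),\tag{33}
$$

where $\mathcal K(\psi):=Q(1)+2W$ is a smooth map into $H^{3/4}$.

We claim that $\mathcal H:H_0^2(0,\pi)\to L^2(0,\pi)$ is an isomorphism. For $W\in C_c^\infty(0,\pi)$, integration by parts and Hardy's inequality give

$$
\int\frac{W\,\mathcal HW}{\gamma^2}=\int\Big(\big|(W/\gamma)'\big|^2+|W/\gamma|^2\Big)\ge c\,\|W/\gamma^2\|^2.
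$$

Hence $\|W\|_{H^2}\le C\|\mathcal HW\|$.

An $L^2$ function orthogonal to the range solves $\mathcal HW=0$. At either endpoint, the Frobenius exponents of this equation are $\nu=(1+\sqrt5)/2$ and $1-\nu<-\frac12$. An $L^2$ solution therefore vanishes at both ends, and is zero by the maximum principle. This proves the claim, and the same holds on $(\pi,2\pi)$.

By (33), the derivative at zero of $\psi\mapsto R_{yy}(1)$ is Fredholm of index zero from $X$ to $L^2$. For the linearization $(\dot S,\dot R)$ of (32),

$$
\int\dot R(1)=0,\qquad\int\dot S(1)\dot R(1)=\iint\gamma^2\dot S_y^2.
$$

So the kernel consists of the constants, and the range consists of the mean-zero functions. By the inverse function theorem, every small $r\in C^2$ has a mean-zero potential $\psi_r\in X$, depending smoothly on $r$, with $R_{yy}(1)=r''$. Conservation of mass gives $\rho(1)=\rho_1$.

**Step 4: The singular coefficient.** Let $W_0=y^\nu(1+O(y^2))$ solve $\mathcal HW_0=0$ on $(0,\pi)$. It is positive and increasing. Put $W_1(y)=W_0(\pi-y)$, which is $O(y^{1-\nu})$ at zero. For bounded $h$, Green's formula gives, with $c_0>0$,

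$$
\mathcal H^{-1}h=c_0\Big(W_1\int_0^yW_0h+W_0\int_y^\pi W_1h\Big)=\ell(h)\,y^\nu+O(y^2),\qquad\ell(h):=c_0\int_0^\pi W_1h.
$$

Thus

$$
\psi_r=c(r)\,y^{\nu-2}+O(1),\qquad c(r):=\ell\big(\mathcal K(\psi_r)-r''\big),
$$

and $c$ is smooth near zero in $C^2$.

Its derivative at zero does not vanish. Choose $\dot\psi\in X$ with $\mathcal H(\gamma^2\dot\psi)=1$. By (33), the resulting variation $\dot r=\dot R(1)$ is $C^2$, and $Dc(0)\dot r=\ell(1)>0$. By density, some smooth direction also has positive derivative, and this persists on a small neighborhood $\mathcal O$. So $\{c\ne0\}$ is open and dense in $\mathcal O\cap C^\infty$.

**Step 5: Conclusion.** Fix $r$ with $c(r)\ne0$. The solution is smooth for $t<1$ by interior regularity. Also $u\in E^0\subset L^2L^\infty$, so the feedback is admissible, and it steers $\rho_0$ to $\rho_1$.

Approximate $\psi_r$ in $X$ by smooth potentials. Their feedbacks converge to $u$ in $L^2L^\infty$. Passing to the limit in (9), every feasible $\tilde u$ has cost equal to a fixed constant plus $\frac12\mathbb E\int(\tilde u-u)^2$. So $u$ is the unique optimal control. If it were bounded, then $\gamma\psi_r'$ would be bounded and $\psi_r=O(|\log y|)$, a contradiction. This proves (b).

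Suppose that $(\rho^\circ,S^\circ)$ is a solution as in (c), possibly depending on $v$. The Lasry–Lions identity gives

$$
\tfrac12\int_0^t\!\!\int(\rho+\rho^\circ)(u-u^\circ)^2=\int(S-S^\circ)(t)\,(\rho-\rho^\circ)(t).
$$

The right side tends to zero as $t\to1$, so $u=u^\circ$. Hence $S(t)-S^\circ(t)$ is constant along the integral curves of $\mathbf g$. On any such curve in the strip $0<y<\pi$, the coordinate $y$ sweeps all of $(0,\pi)$. The oscillation of $S(t)$ on $(0,\pi)$ is therefore at most $2\|S^\circ\|_\infty$. Letting $t\to1$ contradicts (b). ∎

## VI. Conclusions

For single-input diffusions on the two-torus satisfying A1–A3, the nonlinear Schrödinger system has a smooth solution exactly when the steering problem is feasible. This supplies, for that class, the fixed point assumed in the analysis of Sinkhorn with memory. The conclusion depends on the geometry of the input, since a rotating input direction can force an unbounded optimal feedback even when a smooth feedback reaches the target.

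We have not analyzed convergence of the recursion itself. Our proof uses the dimension in Propositions 5 and 6 and compactness of the state space throughout. It does not settle the corresponding question in higher dimensions or on $\mathbb R^2$.

## References

[1] G. A. Bondar, A. Eldesoukey, Y. Chen, and A. Halder, "Nonlinear non-Gaussian density steering with input and noise channel mismatch: Sinkhorn with memory for solving the control-affine Schrödinger bridge problem," arXiv:2604.23370, 2026.

[2] A. M. H. Teter and A. Halder, "On the Hopf-Cole transform for control-affine Schrödinger bridge," arXiv:2503.17640, 2025.

[3] R. Fortet, "Résolution d'un système d'équations de M. Schrödinger," *J. Math. Pures Appl.*, vol. 19, 1940.

[4] A. Beurling, "An automorphism of product measures," *Ann. of Math.*, vol. 72, 1960.

[5] B. Jamison, "The Markov processes of Schrödinger," *Z. Wahrsch. Verw. Gebiete*, vol. 32, 1975.

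[6] D. O. Adu, K. Elamvazhuthi, and B. Gharesifard, "From Schrödinger bridge to optimal transport over sub-Riemannian manifolds," arXiv:2605.11429, 2026.

[7] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, Part II," *IEEE Trans. Autom. Control*, vol. 61, 2016. Addendum: arXiv:2610.40888.

[8] F. Liu and P. Tsiotras, "Optimal covariance steering for continuous-time linear stochastic systems with martingale additive noise," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[9] M. Duprez and P. Lissy, "Bilinear local controllability to the trajectories of the Fokker–Planck equation with a localized control," *Ann. Inst. Fourier*, vol. 72, 2022.

[10] P.-L. Lions, lectures on mean field games, Collège de France.

[11] A. Porretta, "On the planning problem for the mean field games system," *Dyn. Games Appl.*, vol. 4, 2014.

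[12] P. J. Graber, A. R. Mészáros, F. J. Silva, and D. Tonon, "The planning problem in mean field games as regularized mass transport," *Calc. Var. Partial Differential Equations*, vol. 58, art. 115, 2019.

[13] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[14] O. A. Oleinik, "Discontinuous solutions of non-linear differential equations," *Uspekhi Mat. Nauk*, vol. 12, 1957.

[15] T. Kato and G. Ponce, "Commutator estimates and the Euler and Navier–Stokes equations," *Comm. Pure Appl. Math.*, vol. 41, 1988.

[16] D. G. Aronson, "Non-negative solutions of linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 22, 1968.

[17] D. G. Aronson and J. Serrin, "Local behavior of solutions of quasilinear parabolic equations," *Arch. Rational Mech. Anal.*, vol. 25, 1967.

[18] G. M. Lieberman, *Second Order Parabolic Differential Equations*. World Scientific, 1996.
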